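\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=1in]{geometry}
\newcommand\cA{\mathcal A}\newcommand\cB{\mathcal B}\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}\newcommand\cI{\mathcal I}\newcommand\cK{\mathcal K}
\newcommand\cL{\mathcal L}\newcommand\cN{\mathcal N}\newcommand\cP{\mathcal P}
\newcommand\cS{\mathcal S}
\newcommand\C{\mathbb C}\newcommand\F{\mathbb F}\newcommand\R{\mathbb R}
\newcommand\rH{\mathrm H}\newcommand{\1}{\mathbf 1}
\newcommand{\e}{\mathbf e}\newcommand{\z}{\mathbf z}\newcommand{\f}{\mathbf f}
\newcommand{\trans}{^\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[The Collatz-Wielandt quotient for $k$-definite operators]
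{The Collatz-Wielandt quotient for $k$-definite completely positive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Friedland showed that the Collatz-Wielandt quotient of two rational completely positive operators can be approximated in polynomial time if the Choi matrix of the second operator is positive definite. We ask whether positivity on the nonzero vectors of Schmidt rank at most $k$ is enough. We show that this assumption does not simplify the problem, even if it holds for both operators and $k$ is the sixteenth root of the dimension. Namely, approximation of the truncated weak quotient of an arbitrary pair reduces in polynomial time to such pairs. Approximation within any constant factor is PosSLP-hard for such pairs of quantum channels. Unconditionally, a doubly exponentially small perturbation of such a pair can change its quotient by an exponential factor. The main tool is a construction of polynomial size that turns a system of quadratic equations into a space of complex matrices whose minimal rank is $1$ if the system has a nontrivial solution, and exceeds $k$ otherwise. We also find the sharp rank inequality for minimal weak optimal solutions.
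\end{abstract}
\maketitle

\noindent\textbf{Keywords.} Collatz-Wielandt quotient, completely positive operators, $k$-positivity, transitive spaces of matrices, PosSLP.

\noindent\textbf{2020 Mathematics Subject Classification.} 15A22, 15B48, 68Q17, 81P47, 90C22

\section{Introduction}\label{sec:intro}
Collatz \cite{Col42} and Wielandt \cite{Wie50} expressed the spectral radius of a nonnegative square matrix $A$ as the infimum of all $t$ such that $Ax\le tx$ for some positive vector $x$. Friedland \cite{Fri} replaced the identity on the right-hand side by a second nonnegative operator. He studied the resulting quotients for rectangular nonnegative matrices and for completely positive operators. This paper concerns the second case. References to \cite{Fri} use the numbering of the arXiv version.

Let $\rH_n\supset\rH_{+,n}\supset\rH_{+,1,n}$ be the Hermitian, the positive semidefinite and the density matrices of order $n$. Let $CP(n,m)$ be the cone of completely positive operators, or CP-operators,
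\begin{equation}\label{kraus}
\cB(X)=\sum_i C_iXC_i^*,\qquad C_i\in\C^{m\times n}.
\end{equation}
The dual operator is $\cB^\vee(Y)=\sum_i C_i^*YC_i$. A quantum channel is a CP-operator that preserves the trace. We write $\cI=\cI(n,m)$ for the CP-operator $X\mapsto(\tr X)I_m$. An operator is \emph{rational} if its Choi matrix \cite{Cho75} has Gaussian rational entries, and its size is the bit size of that matrix. For $\cA,\cB\in CP(n,m)$ put
\begin{gather*}
r(\cA,\cB,X)=\inf\{t\ge0,\ \cA(X)\preceq t\cB(X)\},\\
\rho(\cA,\cB)=\inf_{X\succ0}r(\cA,\cB,X),\qquad
\hat\rho(\cA,\cB)=\min_{X\in\rH_{+,1,n}}r(\cA,\cB,X).
\end{gather*}
These are the Collatz-Wielandt quotient and the weak Collatz-Wielandt quotient.

Two positivity assumptions appear in \cite{Fri}. The operator $\cB$ is \emph{positive} if $\cB(X)\succ0$ for all density matrices $X$. This is enough for the equality $\rho(\cA,\cB)=\hat\rho(\cA,\cB)$ \cite[Lemma 7.3]{Fri}. It is \emph{$\delta$-positive} if $\cB-\delta\cI$ is completely positive. For rational operators and a given rational $\delta>0$, this is enough to compute $\rho(\cA,\cB)$ with relative error $\varepsilon$ in time polynomial in the sizes of $\cA,\cB,\delta,\varepsilon$ \cite[Theorem 8.4]{Fri}. The proof needs $\delta$ only for the inequality
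\begin{equation}\label{margin}
\cB(X)\succeq\delta I_m\quad\text{for all }X\in\rH_{+,1,n},
\end{equation}
and every positive operator satisfies \eqref{margin} for some $\delta>0$. So one may hope that an assumption much weaker than $\delta$-positivity already gives a polynomial algorithm.

There is a natural scale between the two assumptions. Recall that $\cL$ is $k$-positive if $\cL\otimes\mathrm{id}_k$ preserves positive semidefiniteness. We call $\cB\in CP(n,m)$ \emph{$k$-definite} if $\cB-\delta\cI$ is $k$-positive for some $\delta>0$. In the language of \cite{DMR08}, the matrices $C_i$ span a $k$-transitive space. For $k=1$ this is positivity. For $k=\min(m,n)$ it is $\delta$-positivity for some $\delta>0$. In the latter case a rational operator always admits a $\delta$ of polynomial size, since its Choi matrix is positive definite. We call a pair $\cA,\cB\in CP(n,m)$ \emph{highly definite} if both operators are $k$-definite for some
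\[
k\ge\max(m,n)^{1/16}.
\]

Our main result, Theorem \ref{reduction}, says that highly definite pairs are as hard as arbitrary pairs. From any rational pair $\cA,\cB$ and any integer $T\ge2$, given in binary, we construct in polynomial time a highly definite rational pair $\cA',\cB'$ such that
\begin{equation}\label{main}
\bigl|\min(\rho(\cA',\cB'),T)-\min(\hat\rho(\cA,\cB),T)\bigr|\le 1/T.
\end{equation}
Thus an extension of Friedland's theorem to highly definite pairs would give a polynomial algorithm for the truncated weak quotient with no positivity assumption at all.

This has a concrete consequence. PosSLP is the problem of deciding whether the integer computed from $1$ by a given sequence of additions, subtractions and multiplications is positive. It is not known to be in NP, and its known upper bounds lie in the counting hierarchy \cite{ABKM09,Mei26}. For highly definite pairs of rational quantum channels we prove that it is PosSLP-hard to distinguish $\rho\le1+1/T$ from $\rho>T$ (Theorem \ref{hard}).

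Both results come from an example that needs no complexity assumption. For all positive integers $k,D$ and $T\ge2$ we construct $k$-definite rational operators $\cP,\cE$, of size polynomial in $k$, $D$ and $\log T$, such that
\[
\rho(\cP,\cE)\le 1/T,\qquad \rho(\cP+2^{-2^D}\cI,\cE)\ge T.
\]
Any $\delta$ for which $\cE$ satisfies \eqref{margin} is at most $2^{-2^D}$ (Corollary \ref{jump}).

The difficulty in this example is to find a rational space of matrices that passes doubly exponentially close to a unit matrix of rank one, although all its nonzero elements have rank greater than $k$. We obtain it from a general rank gap construction, Theorem \ref{gap}, whose size is polynomial in $k$. The construction also shows that it is NP-hard to distinguish operators in $CP(n,n)$ that are not positive from those that are $k$-definite with $k\ge n^{1/16}$ (Corollary \ref{np}).

Our last result concerns a minimal weak optimal solution of rank $\ell<m$, when $0<\hat\rho(\cA,\cB)<\infty$. Part (5) of \cite[Theorem 9.1]{Fri} asserts that, without changing its range, one can make the rank $q$ of the slack matrix satisfy $\ell+q\le m$. This fails for $m=3$. We show that the correct inequality is $\ell^2+q^2\le m^2$, and that it is sharp even for $\delta$-positive pairs (Theorem \ref{ranks}).

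The closest earlier work is the following. Deciding whether $\hat\rho(\cA,\cB)\le t$ is a semidefinite feasibility problem. The worst case complexity of such problems is open, see \cite{TL26}. Tarasov and Vyalyi \cite{TV08} reduced PosSLP to them. That reduction concerns an exact threshold, and so it is no obstacle to approximation of the quotient. PosSLP-hardness of approximation was proved for recursive Markov chains in \cite{EY09}. Repeated squaring as a source of doubly exponential numbers in semidefinite programs goes back to Khachiyan, see \cite{PK97}. Gaubert and Qu \cite{GQ14} proved that testing positivity of a CP-operator is NP-hard. Corollary \ref{np} is a gap version of this fact. Over finite fields, a rank gap of $1$ versus $k$ was obtained from moment matrices by Guruswami, Ren and Tang \cite{GRT26}, building on \cite{KS17}. There the exponent in the size of the construction grows with $k$. Our construction is for characteristic zero. It borrows two known ideas: the encoding of an assignment by a polynomial, as in \cite{BFLS91}, and the principle that a Hankel form of small rank is supported on few points, see \cite{IK99}.

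The paper is organized as follows. Section \ref{sec:prelim} collects three standard lemmas. Section \ref{sec:gap} gives the rank gap construction. In Section \ref{sec:flat} we build the pair $\cP,\cE$. Section \ref{sec:approx} contains the two reductions. Section \ref{sec:rank}, which is independent of the others, treats minimal weak optimal solutions.

\section{Preliminary results}\label{sec:prelim}
For $\cB$ as in \eqref{kraus} let
$\cK(\cB)=\{M\in\C^{m\times n},\ \tr C_i^*M=0\text{ for all }i\}$.

\begin{lemma}\label{definite}
Let $\cB\in CP(n,m)$.
\begin{enumerate}
\item $\cB$ is $k$-definite if and only if $\cK(\cB)$ has no nonzero element of rank at most $k$.
\item If $\cB$ is $k$-definite, then so are $\cB+\cC$ for $\cC\in CP(n,m)$, and $\cI(n',m')\otimes\cB$.
\item If $\cB$ is $k$-definite and $\cB^\vee(I_m)\prec I_n$, then
$X\mapsto\cB(X)\oplus(\tr X-\tr\cB(X))$
is a $k$-definite quantum channel in $CP(n,m+1)$.
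\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)} View the Choi matrix as a Hermitian form on $\C^{m\times n}$. An operator is $k$-positive exactly when this form is nonnegative on the matrices of rank at most $k$. The form of $\cB-\delta\cI$ is $\sum_i|\tr C_i^*M|^2-\delta\tr M^*M$. The claim follows, as the matrices of norm one and rank at most $k$ form a compact set.

\noindent
\emph{(2)} We have $\cK(\cB+\cC)\subseteq\cK(\cB)$. The space $\cK(\cI\otimes\cB)$ consists of the block matrices with all blocks in $\cK(\cB)$.

\noindent
\emph{(3)} The last diagonal entry is $\tr(I_n-\cB^\vee(I_m))X$, and $I_n-\cB^\vee(I_m)\succ0$. So the new operator is a channel. Its space $\cK$ is obtained from $\cK(\cB)$ by appending a zero row.
\end{proof}

\begin{lemma}\label{separation}
There is an absolute integer constant $c$ with the following property. Let $\cA,\cB\in CP(n,m)$ and $t>0$ be rational, of total size at most $L\ge2$, and let $D\ge L^c$. Then the following are equivalent.
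\begin{enumerate}
\item $\hat\rho(\cA,\cB)\le t$.
\item $(t\cB-\cA)(X)\succeq0$ for some $X\in\rH_{+,1,n}$.
\item $(t\cB-\cA)(X)\succeq-2^{-2^D}I_m$ for some $X\in\rH_{+,1,n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Conditions \emph{(1)} and \emph{(2)} are equivalent by compactness. Let $\mu$ be the maximum over $\rH_{+,1,n}$ of the least eigenvalue of $(t\cB-\cA)(X)$. A real number $\mu'$ is at most $\mu$ if and only if the quadratic equations
\[
(t\cB-\cA)(RR^*)-\mu'I_m=R'R'^*,\qquad \tr RR^*=1
\]
have a solution in square matrices $R,R'$. For one existential block of $V$ real variables, and quadratic polynomials with $b$-bit integer coefficients, quantifier elimination gives an equivalent formula whose integer coefficients have at most $b\,2^{O(V)}$ bits \cite[Chapter 14]{BPR06}. Hence $\mu$ is a root of a nonzero integer polynomial with coefficients of $2^{L^{O(1)}}$ bits. By Cauchy's bound, $\mu=0$ or $|\mu|>2^{-2^{L^c}}$. So \emph{(3)} implies \emph{(2)}. The converse is clear.
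\end{proof}

A function \emph{vanishes to order $k$} at a point if all its derivatives of order less than $k$ are zero there. The next lemma is the classical criterion of generalized Wronskians.

\begin{lemma}\label{wronski}
Let $U$ be a vector space of holomorphic maps from a connected open set $\Omega\subseteq\C^r$ to a finite dimensional space, with $\dim U\le k$. Then for all $\tau$ in a dense open subset of $\Omega$, no nonzero element of $U$ vanishes to order $k$ at $\tau$.
\end{lemma}
\begin{proof}
Let $U_i(\tau)$ consist of the elements vanishing to order $i$ at $\tau$. On a dense open set, $U=U_0\supseteq\dots\supseteq U_k$ are holomorphic bundles of constant ranks. Suppose that $U_k\ne0$. Then $U_i=U_{i+1}\ne0$ for some $i<k$. Let $u_\tau$ be a local section of this bundle. Differentiate the identities $(\partial^\gamma u_\tau)(\tau)=0$, $|\gamma|<i$, with respect to $\tau$. As $u_\tau\in U_{i+1}(\tau)$, we find that the derivatives of the section lie in $U_i(\tau)$. Thus $U_i=U_{i+1}$ is locally constant. Its elements then vanish on an open set, a contradiction.
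\end{proof}

\section{Spaces of matrices with a rank gap}\label{sec:gap}
Let $D\ge1$. A \emph{ternary system} in the unknowns $\zeta=(\zeta_0,\dots,\zeta_D)$ is a finite list of equations
\begin{equation}\label{system}
Q(\zeta_\sigma)=0,\qquad \zeta_\sigma=(\zeta_{\sigma_1},\zeta_{\sigma_2},\zeta_{\sigma_3}).
\end{equation}
Each equation has its own rational quadratic form $Q$ in three variables and its own $\sigma\in\{0,\dots,D\}^3$. Fix $k\ge1$ and set
\[
K=k^3,\qquad d=8KD,\qquad j=2KD+1.
\]

Let $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ and $s=(s_1,s_2,s_3)$ be variables. For $0\ne u\in\C[\alpha,s]$ let $\deg_i u$ be the maximum of $\gamma_i-D\mu_i$ over the monomials $\alpha^\mu s^\gamma$ of $u$. This is a weighted degree, so $\deg_i(uv)=\deg_iu+\deg_iv$. Let $W$ be the space of polynomials $u$ that are homogeneous of degree $d$ in $\alpha$, are invariant under permutations of the three pairs $(\alpha_i,s_i)$, and satisfy $\deg_iu\le0$ for $i=1,2,3$. Put $w=\dim W$. The orbit sums of monomials form a basis of $W$, and they identify $W\otimes W$ with $\C^{w\times w}$.

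We regard $u\in W$ as a functional on the forms $F$ of degree $d$ in $x=(x_1,x_2,x_3)$:
\[
u[F]=\frac1{d!}F(\partial_\alpha)u\in\C[s].
\]
Similarly, $M\in W\otimes W$ acts on the forms of bidegree $(d,d)$ in $(x,y)$. The action is defined by $(u\otimes v)[F(x)G(y)]=u[F](s)\,v[G](t)$, where $t=(t_1,t_2,t_3)$. We will use the following fact, for a form $u(\alpha)$ of degree $d$, a vector $0\neq c\in\C^3$ and $0\le e\le d$:
\begin{equation}\label{apolar}
(\alpha\cdot c)^{d-e}\text{ divides }u\iff
u[F]=0\text{ whenever $F$ vanishes to order $e+1$ at }c.
\end{equation}
To check it, change coordinates so that $c=(1,0,0)$ and compare monomials.

For $\zeta\in\C^{D+1}$ let $f$ be the polynomial of degree at most $D$ with $f(i)=\zeta_i$ for $0\le i\le D$. Put $\f(s)=(f(s_1),f(s_2),f(s_3))$, and encode $\zeta$ by
\begin{equation}\label{encode}
u_\zeta=(\alpha\cdot\f(s))^d\in W,\qquad\text{so that}\quad u_\zeta[F]=F(\f(s)).
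\end{equation}
Let $J\subset\C[x,y]$ be the ideal generated by the three minors $x_iy_l-x_ly_i$. Define $\cK$ as the space of all $M\in W\otimes W$ that satisfy the following conditions.
\begin{itemize}
\item[(K1)] $M$ is symmetric.
\item[(K2)] $\partial_t^\gamma M[\Phi]\big|_{t=s}=0$ for all $|\gamma|<k$ and all $\Phi\in J^k$ of bidegree $(d,d)$.
\item[(K3)] $(\phi\otimes\mathrm{id})M=0$ for each functional $\phi(u)=(\partial^\gamma u[Q^jF])(\sigma)$. Here $(Q,\sigma)$ is an equation of \eqref{system}, $|\gamma|<j$, and $F$ is a form of degree $d-2j$.
\end{itemize}
Condition (K2) says that $M[\Phi]$ lies in the ideal $(s_1-t_1,s_2-t_2,s_3-t_3)^k$. It suffices to take for $\Phi$ the products of $k$ minors and a monomial, and for $F$ the monomials. Equating coefficients, we get a finite list $\cS$ of rational $w\times w$ matrices such that
\[
\cK=\{M,\ \tr C\trans M=0\text{ for all }C\in\cS\}.
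\]

\begin{theorem}\label{gap}
Let a ternary system \eqref{system} and $k\ge1$ be given.
\begin{enumerate}
\item We have $w\le9^5k^{15}D^8$. The list $\cS$ can be computed in time polynomial in $k$, $D$ and the size of the system.
\item The functionals in (K1) and (K2) vanish on $u_\zeta\otimes u_\zeta$ for every $\zeta$. The value on $u_\zeta\otimes u_\zeta$ of a functional in (K3) is a polynomial in $\zeta$ divisible by $Q(\zeta_\sigma)$. In particular, if the system has a nonzero complex solution, then $\cK$ contains a matrix of rank one.
\item If the system has no nonzero complex solution, then every nonzero matrix in $\cK$ has rank greater than $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(1)} There are at most $(d+1)^2(dD+1)^3\le9^5k^{15}D^8$ admissible monomials. All computations involve polynomials of polynomial degree in a bounded number of variables.

\noindent
\emph{(2)} We have $(u_\zeta\otimes u_\zeta)[\Phi]=\Phi(\f(s),\f(t))$, and each minor of $(\f(s),\f(t))$ vanishes for $t=s$. This gives (K2). Expand a derivative of order less than $j$ of $Q(\f(s))^jF(\f(s))$ by the Leibniz rule. Every term keeps a factor $Q(\f(s))$, which equals $Q(\zeta_\sigma)$ at $s=\sigma$.

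\noindent
\emph{(3)} Let $M\in\cK$ have rank $h$, where $1\le h\le k$. Let $U\subseteq W$ be its range. By (K1) we can write $M=\sum_{i=1}^h u_i\otimes v_i$, where both $(u_i)$ and $(v_i)$ are bases of $U$. We will find an element of $U$ that is divisible by a high power of some $\alpha\cdot\f(s)$, and then show that $f$ encodes a solution.

\smallskip\noindent
\emph{Step 1: the elements of $U$ satisfy short recurrences.}
Apply Lemma \ref{wronski} to $U$, as a space of functions of $(\alpha,s)$. We get a point $(\alpha^0,s^0)$, with $\alpha^0\ne0$, at which no nonzero element of $U$ vanishes to order $k$. Restrict forms to the plane $\alpha^0\cdot x=1$, with affine coordinates $\xi=(\xi_1,\xi_2)$. Forms of degree $d$ become polynomials in $\xi$ of degree at most $d$. Let $\eta$ be the same coordinates in the variables $y$. The homogenizations of $\xi_1-\eta_1$ and $\xi_2-\eta_2$ lie in $J$. So (K2) applies to
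\begin{equation}\label{Phi}
\Phi=(\xi-\eta)^\mu P(\xi)G(\eta),\qquad|\mu|=k,\quad\deg P\le d-k,\quad\deg G\le d-k.
\end{equation}

The derivative $\partial_\alpha^\mu v$ at $\alpha=\alpha^0$ is a constant multiple of $v[x^\mu(\alpha^0\cdot x)^{d-|\mu|}]$. It is therefore of the form $v[G]$ with $\deg G\le|\mu|$. Put $\F=\C(s)$. By the choice of $(\alpha^0,s^0)$,
\begin{equation}\label{span}
\text{the vectors }(\partial^\gamma v_i[G])_{i=1}^h,\text{ with }|\gamma|<k\text{ and }\deg G<k,\text{ span }\F^h.
\end{equation}
Extend each $u_i$ linearly over $\F$, and set
\[
\cN=\{P\in\F[\xi],\ \deg P\le d,\ u_1[P]=\dots=u_h[P]=0\}.
\]
We claim that there is a monic $B_1\in\F[\xi_1]$ of degree at most $K$ such that
\begin{equation}\label{recurrence}
\xi^\nu B_1\in\cN\quad\text{whenever }|\nu|\le d-\deg B_1.
\end{equation}
The cases $|\nu|<k$ impose at most $k\binom{k+1}2\le K$ linear conditions on $K+1$ coefficients. Choose a monic solution $B_1$, and continue by induction on $|\nu|$. For $|\nu|\ge k$ write $\nu=\mu+\nu'$ with $|\mu|=k$. Condition (K2) says that the functional
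\[
P(\xi)G(\eta)\longmapsto\sum_{i=1}^h u_i[P]\,\partial^\gamma v_i[G],\qquad|\gamma|<k,
\]
vanishes on \eqref{Phi}. By linearity this also holds when $P$ has coefficients in $\F$. Take $P=\xi^{\nu'}B_1$ and $\deg G<k$ in \eqref{Phi}, and expand $(\xi-\eta)^\mu$. By the induction hypothesis, only the term $\xi^\mu$ contributes. Hence $\sum_iu_i[\xi^\nu B_1]\,\partial^\gamma v_i[G]=0$, and \eqref{span} gives $\xi^\nu B_1\in\cN$. This proves \eqref{recurrence}. In the same way we get a monic $B_2\in\F[\xi_2]$ with the same properties.

\smallskip\noindent
\emph{Step 2: choice of an element of $U$.}
On a suitable open ball $\Omega\subset\C^3$ we have
\[
B_i=\prod_l(\xi_i-\lambda_{il}(s))^{e_{il}},\qquad i=1,2.
\]
Here the $\lambda_{il}$ are holomorphic, and for fixed $i$ they are distinct at every point of $\Omega$. Call the factors $(\xi_i-\lambda_{il})^{e_{il}}$ and the constant $1$ \emph{blocks}. For a block $E$ and $u\in U$, let $u^E$ be the holomorphic map that sends $s\in\Omega$ to the functional
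\[
F\longmapsto u[EF](s),\qquad F\in\C[\xi],\quad\deg F\le d-\deg E.
\]
There are finitely many blocks, and for each of them the maps $u^E$ form a space of dimension at most $k$. By Lemma \ref{wronski} there is $\tau\in\Omega$ such that $v_1(\,\cdot\,,\tau)\ne0$ and no nonzero $u^E$ vanishes to order $k$ at $\tau$.

Consider the nonzero linear map $\psi(G)=(v_i[G](\tau))_{i=1}^h$ on polynomials of degree at most $d$. By \eqref{recurrence} and division with remainder, $\psi$ factors through the algebra
\[
A=\C[\eta]/\bigl(B_1(\eta_1)|_{s=\tau},\,B_2(\eta_2)|_{s=\tau}\bigr).
\]
This algebra is spanned by polynomials of degree at most $2K$. Let $I$ be the largest ideal of $A$ contained in $\ker\psi$. The multiplications by $\eta_1$ and $\eta_2$ on $A/I\ne0$ commute. So they have a common eigenvector $G_0$, with $\deg G_0\le2K$ and eigenvalues $\eta^0=(\eta^0_1,\eta^0_2)$. As $I+\C G_0$ is an ideal larger than $I$, we have $\psi(G_0)\ne0$. Moreover $\psi(GG_0)=G(\eta^0)\psi(G_0)$ for all $G$. Define
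\[
u=\sum_{i=1}^h\psi(G_0)_i\,u_i\in U\setminus\{0\}.
\]
Apply (K2) to \eqref{Phi} with $G=G_0$, and set $t=\tau$. We obtain:
\begin{equation}\label{local}
u[(\xi-\eta^0)^\mu P]\text{ vanishes to order $k$ at $\tau$, for }|\mu|=k\text{ and }\deg P\le d-k.
\end{equation}

\smallskip\noindent
\emph{Step 3: $u$ has a factor of high multiplicity.}
Write $B_1=EE'$, where $E$ is the block of $B_1$ that vanishes at $(\xi,s)=(\eta^0,\tau)$, or $E=1$ if there is none. Then $E'_\tau=E'|_{s=\tau}$ does not vanish at $\eta^0$. We claim that $u^E=0$.

Suppose not. Let $\chi$ be a nonzero Taylor coefficient of $u^E$ at $\tau$ of the least order. This order is less than $k$. By \eqref{local}, the functional $\chi$ annihilates the polynomials in its domain that vanish to order $k$ at $\eta^0$. For $\deg F<k$ we have $u[EE'F]=0$ by \eqref{recurrence}. Taking the terms of least order, we get $\chi(E'_\tau F)=0$. But $E'_\tau$ is invertible modulo the polynomials that vanish to order $k$ at $\eta^0$. So these two families span the domain of $\chi$, and $\chi=0$. This contradiction proves the claim.

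As $u\ne0$, the block $E$ is not $1$. Thus $u$ annihilates all multiples of degree at most $d$ of $(\xi_1-\lambda_{1l}(s))^K$, for some $l$. The same argument applies to $B_2$. Hence for every $s\in\Omega$ there is a point of the plane such that $u(\,\cdot\,,s)$ annihilates all forms vanishing to order $2K+1$ there. By \eqref{apolar}, $u(\,\cdot\,,s)$ is divisible by the $(d-2K)$-th power of a nonzero linear form.

Factor $u$ in $\C[\alpha,s]$. The product of its distinct irreducible factors of positive degree in $\alpha$ remains squarefree when $s$ is given a generic value. So one such factor $g$ has multiplicity at least $d-2K$. As $d-2K>d/2$, this factor is linear in $\alpha$ and is unique up to a scalar. Therefore
\begin{equation}\label{factor}
u=p\,g^{d-2K},\qquad g=\alpha_1g_1(s)+\alpha_2g_2(s)+\alpha_3g_3(s),
\end{equation}
where $p\in\C[\alpha,s]$ is homogeneous of degree $2K$ in $\alpha$.

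\smallskip\noindent
\emph{Step 4: $g$ encodes a vector $\zeta$.}
By uniqueness, a permutation of the pairs $(\alpha_i,s_i)$ multiplies $g$ by a scalar. So all three $g_i$ are nonzero, and hence $\deg_ig\ge0$ for each $i$. On the other hand,
\[
\deg_ip+(d-2K)\deg_ig\le0,\qquad\deg_ip\ge-2KD,\qquad d-2K>2KD.
\]
It follows that $\deg_ig=0$ and $\deg_ip\le0$ for each $i$. Thus $g_i$ depends only on $s_i$ and has degree at most $D$. Also, the total degree of $p$ in $s$ is at most $2KD$. A transposition fixes one nonzero term $\alpha_ig_i(s_i)$, so it fixes $g$. Hence $g=\alpha\cdot\f(s)$ for a single nonzero polynomial $f$ of degree at most $D$. Put $\zeta=(f(0),\dots,f(D))\ne0$.

\smallskip\noindent
\emph{Step 5: $\zeta$ is a solution.}
Suppose that $Q(\zeta_\sigma)\ne0$ for some equation. Then $g(\alpha,\sigma)=\alpha\cdot\zeta_\sigma\ne0$. Expand $u$ in powers of $s-\sigma$, and let $\chi(\alpha)$ be a nonzero coefficient of the least order. By \eqref{factor} this order equals the order of $p$, which is at most $2KD<j$. Moreover $\chi$ is divisible by $(\alpha\cdot\zeta_\sigma)^{d-2K}$. By \eqref{apolar}, $\chi$ annihilates the forms that vanish to order $2K+1$ at $\zeta_\sigma$. Condition (K3) says that each $\phi$ vanishes on $U$, so $\chi$ also annihilates all the forms $Q^jF$. As $Q(\zeta_\sigma)\ne0$ and $\deg F=d-2j\ge2K$, these two families span all forms of degree $d$. Hence $\chi=0$, a contradiction. So $\zeta$ is a nonzero solution of \eqref{system}.
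\end{proof}

\begin{corollary}\label{np}
For rational $\cE\in CP(n,n)$ it is NP-hard to distinguish the case where $\cE$ is not positive from the case where $\cE$ is $k$-definite for some $k\ge n^{1/16}$.
\end{corollary}
\begin{proof}
The partition problem asks whether given integers $c_1,\dots,c_N$ satisfy $\sum\pm c_i=0$ for some choice of signs. This holds if and only if the ternary system
\[
x_i^2-x_1^2=0,\quad(y_i-y_{i-1}-c_ix_i)^2=0\quad(1\le i\le N),\qquad y_0^2=0,\quad y_N^2=0
\]
has a nonzero complex solution. Apply Theorem \ref{gap} with $D=2N$ and $k=9^5D^8$, so that $w\le k^{16}$. The operator $\cE(X)=\sum_{C\in\cS}CXC\trans$ satisfies $\cK(\cE)=\cK$. Now use part \emph{(1)} of Lemma \ref{definite}.
\end{proof}

\section{An ill-conditioned $k$-definite pair}\label{sec:flat}
\begin{theorem}\label{flat}
Let $k,D\ge1$ and $T\ge2$ be integers. In time polynomial in $k$, $D$ and $\log T$ one can construct $k$-definite rational operators $\cP,\cE\in CP(w,w)$, with $w\le9^5k^{15}D^8$, that have the following property. There is a unit vector $\z\in\R^w$ such that $S=\z\z\trans$ satisfies
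\begin{equation}\label{flatineq}
(t\cE-\cP)(S)\succeq0,\qquad(t\cE-\cP)^\vee(S)\preceq2^{-2^D}I_w\qquad\text{for all }t\in[1/T,T].
\end{equation}
\end{theorem}
\begin{proof}
Let $a\in[0,1]$ be a rational parameter, to be chosen later. Write $\omega_i=\zeta_i-\zeta_0$, and consider the ternary system given by the forms
\[
Q_0=\zeta_0(\omega_1-a\zeta_0),\qquad Q_i=\zeta_0\omega_{i+1}-\omega_i^2\quad(1\le i<D),\qquad Q_D=\omega_D^2.
\]
For $a>0$ it has no nonzero solution: reading the equations backwards gives $\omega_D=\dots=\omega_1=0$, and then $\zeta_0=0$. Let $\cS$ be its list from Section \ref{sec:gap}. The point $\zeta(a)$ with $\zeta_0=1$ and $\omega_i=a^{2^{i-1}}$ satisfies
\begin{equation}\label{near}
Q_0=\dots=Q_{D-1}=0,\qquad Q_D=a^{2^D}.
\end{equation}
Note that $\zeta(0)=\1$, the vector of ones. Its encoding is $u^0=(\alpha_1+\alpha_2+\alpha_3)^d$, and $u^0[F]=F(\1)$.

We first find quadratic forms on $W$ that have a nondegenerate common zero at $u_{\zeta(a)}$. Consider the following quadratic forms in $u\in W$:
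\begin{itemize}
\item[(i)] the coefficients of $(u\otimes u)[\Phi]\big|_{t=s}$, where $\Phi$ is a minor times a monomial;
\item[(ii)] the coordinates of $u[Q_iF](\sigma)\cdot u$, where $i<D$, the triple $\sigma$ lists the unknowns of $Q_i$, and $F$ is a monomial of degree $d-2$.
\end{itemize}
Their coefficients are affine functions of $a$. By \eqref{encode} and \eqref{near} they vanish at $u_{\zeta(a)}$. We claim that for $a=0$ the common kernel of their differentials at $u^0$ is $\C u^0$.

Let $v\neq0$ lie in this kernel. In (i) take $\Phi=(x_1y_l-x_ly_1)F(x)G(y)$ with $F(\1)=0$ and $G(\1)=1$, as we may by linearity. This gives $v[(x_1-x_l)F]=0$ for $l=2,3$. So $v$ annihilates the forms that vanish to order two at $\1$. By \eqref{apolar}, $v=g\cdot(\alpha_1+\alpha_2+\alpha_3)^{d-1}$ for some $g\in\C[\alpha,s]$. The polynomial $g$ is symmetric and linear in $\alpha$, and $\deg_ig=\deg_iv\le0$. Hence $g=\alpha\cdot\f(s)$ with $\deg f\le D$. Thus $v$ is a nonzero multiple of the derivative of $u_{\1+\varepsilon\zeta'}$ at $\varepsilon=0$, where $\zeta'_i=f(i)$. By (ii), the derivative of $Q_i$ at $\1$ in the direction $\zeta'$ is zero for $i<D$. This derivative is $\zeta'_{i+1}-\zeta'_0$. So $f$ is constant and $v\in\C u^0$, as claimed.

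Fix a rational basis $\e_0=u^0,\e_1,\dots,\e_{w-1}$ of $W$, and declare it orthonormal. Write the list $\cS$ in this basis, taking the matrices $\e_i\e_l\trans-\e_l\e_i\trans$, $i<l$, for (K1). By the claim we can compute linear combinations $q_1,\dots,q_{w-1}$ of the forms (i) and (ii), with rational coefficients independent of $a$, such that for $a=0$
\[
q_i\Bigl(\sum_l c_l\e_l\Bigr)=c_0c_i+(\text{a quadratic form in }c_1,\dots,c_{w-1}).
\]
Let $P_i$ be the \emph{upper triangular} matrix with $q_i(u)=u\trans P_iu$. For $a=0$ we then have $P_i\e_0=0$ and $P_i\trans\e_0=\e_i$. This asymmetry is what will give the two inequalities in \eqref{flatineq}. Put $\z=u_{\zeta(a)}/\|u_{\zeta(a)}\|$. Then $\z\trans P_i\z=0$ for every $a$.

The entries of the $P_i$ and of the $C\in\cS$, the coordinates of $u_\zeta$, and the quotients by $Q(\zeta_\sigma)$ in part \emph{(2)} of Theorem \ref{gap} are polynomials in $a$ and $\zeta$. Their degrees, and the logarithms of the sums of the absolute values of their coefficients, are bounded by a fixed polynomial in $kD$. Also $\|\zeta(a)-\1\|_\infty\le a$ and $\|\z-\e_0\|\le2\|u_{\zeta(a)}-\e_0\|$. In view of \eqref{near}, there is an absolute integer constant $c'$ such that $H=2^{(2kD)^{c'}}$ satisfies, for all $a\in[0,1]$,
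\begin{gather}
\sum_i\|P_i\z\|^2\le Ha^2,\qquad\sum_i\|P_i\trans\z-\e_i\|^2\le Ha^2,\label{estP}\\
\sum_{C\in\cS}\|C\|^2\le H,\qquad\sum_{C\in\cS}(\z\trans C\z)^2\le Ha^{2^D}.\label{estC}
\end{gather}
Now set $a=1/(4TH)$ and
\[
\cE(X)=\sum_{C\in\cS}CXC\trans,\qquad
\cP(X)=\frac1{2T}\cE(X)+8TH\sum_{i=1}^{w-1}P_iXP_i\trans.
\]
By Theorem \ref{gap} and Lemma \ref{definite}, both operators are $k$-definite.

Let $\Pi=I_w-S$ be the projection on $\z^\perp$. The matrices of (K1) contribute exactly $\Pi$ to $\cE(S)$, so $\cE(S)\succeq\Pi$. The vectors $P_i\z$ lie in $\z^\perp$. Hence \eqref{estP} gives
\[
\cP(S)\preceq\frac1{2T}\cE(S)+8TH^2a^2\,\Pi=\frac1{2T}(\cE(S)+\Pi)\preceq\frac1T\cE(S).
\]
This is the first inequality in \eqref{flatineq}.

The $w-1$ vectors $P_i\trans\z$ also lie in $\z^\perp$. By \eqref{estP}, the matrix with these columns is within $1/2$ of an isometry. Therefore $\sum_iP_i\trans SP_i\succeq\frac14\Pi$, and $\cP^\vee(S)\succeq2TH\,\Pi$. Next split $C\trans\z=\Pi C\trans\z+(\z\trans C\z)\z$. By \eqref{estC},
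\[
\cE^\vee(S)=\sum_{C\in\cS}(C\trans\z)(C\trans\z)\trans\preceq2H\,\Pi+2Ha^{2^D}S.
\]
For $t\le T$ we conclude that
$(t\cE-\cP)^\vee(S)\preceq2THa^{2^D}S=\frac12a^{2^D-1}S\preceq2^{-2^D}I_w$.
\end{proof}

\begin{corollary}\label{jump}
Let $\cP,\cE$ be as in Theorem \ref{flat}, and let $\theta=2^{-2^D}$.
\begin{enumerate}
\item $\rho(\cP,\cE)\le1/T$ and $\rho(\cP+\theta\cI,\cE)\ge T$.
\item If $\cE(X)\succeq\delta I_w$ for all density matrices $X$, then $\delta\le\theta$.
\item For $k=9^5D^8$ and $T=2^D$ the pair is highly definite, and its size is polynomial in $D$.
\end{enumerate}
\end{corollary}
\begin{proof}
\emph{(1)} As $\cE$ is positive, $\rho(\cP,\cE)=\hat\rho(\cP,\cE)\le r(\cP,\cE,S)\le1/T$. Suppose that $\cP(X)+\theta I_w\preceq t\cE(X)$ for a density matrix $X$. By \eqref{flatineq},
\[
T\,\z\trans\cE(X)\z\le\z\trans\cP(X)\z+\theta\le t\,\z\trans\cE(X)\z.
\]
Since $\cE(X)\succ0$, we get $t\ge T$.

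\noindent
\emph{(2)} The two inequalities in \eqref{flatineq} give $(T-1/T)\,\z\trans\cE(S)\z\le\theta$, and $T-1/T>1$.

\noindent
\emph{(3)} In this case $w\le k^{16}$.
\end{proof}

\section{Approximation of $\rho(\cA,\cB)$ for highly definite pairs}\label{sec:approx}
\begin{theorem}\label{reduction}
Let $\cA,\cB\in CP(n,m)$ be rational, and let $T\ge2$ be an integer. In time polynomial in $\log T$ and the sizes of $\cA,\cB$ one can construct an integer $k$ and rational $\cA',\cB'\in CP(n',m')$ with the following properties.
\begin{enumerate}
\item $\cA'$ and $\cB'$ are $k$-definite, and $\max(m',n')+1\le k^{16}$.
\item For each $t\in\{1/T,2/T,\dots,T\}$ we have $\rho(\cA',\cB')\le t$ if and only if $\hat\rho(\cA,\cB)\le t$.
\end{enumerate}
In particular, the pair $\cA',\cB'$ is highly definite and satisfies \eqref{main}.
\end{theorem}
\begin{proof}
Let $L$ bound the total size of $\cA,\cB,t$ for all the listed $t$. Put $D=L^c$, with $c$ from Lemma \ref{separation}, and $k=9^5D^8(\max(m,n)+1)$. Take $\cP,\cE$ from Theorem \ref{flat}, and define operators in $CP(nw,mw)$ by
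\[
\cA'=\cA\otimes\cI(w,w)+\cI(n,m)\otimes\cP,\qquad
\cB'=\cB\otimes\cI(w,w)+\cI(n,m)\otimes\cE.
\]

\noindent
\emph{(1)} Use part \emph{(2)} of Lemma \ref{definite} and the inequality $(\max(m,n)+1)w\le k^{16}$.

\noindent
\emph{(2)} As $\cB'$ is positive, $\rho(\cA',\cB')=\hat\rho(\cA',\cB')$. Let $X'$ be a density matrix on $\C^n\otimes\C^w$, with partial traces $X_1\in\rH_{+,1,n}$ and $X_2\in\rH_{+,1,w}$. Then
\begin{equation}\label{kronecker}
(t\cB'-\cA')(X')=(t\cB-\cA)(X_1)\otimes I_w+I_m\otimes(t\cE-\cP)(X_2).
\end{equation}
Suppose that $\hat\rho(\cA,\cB)\le t$. Choose $X_1$ with $(t\cB-\cA)(X_1)\succeq0$, and let $X'=X_1\otimes S$. By \eqref{flatineq} both terms of \eqref{kronecker} are positive semidefinite. So $\rho(\cA',\cB')\le t$.

Conversely, suppose that $\rho(\cA',\cB')\le t$. Then \eqref{kronecker} is positive semidefinite for some $X'$. Compress it to the subspace $\C^m\otimes\z$. By \eqref{flatineq},
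\[
(t\cB-\cA)(X_1)\succeq-\tr\bigl(X_2\,(t\cE-\cP)^\vee(S)\bigr)I_m\succeq-2^{-2^D}I_m.
\]
Lemma \ref{separation} now gives $\hat\rho(\cA,\cB)\le t$.
\end{proof}

To deduce a hardness result we need a hard family of pairs, with no positivity requirement. The first step in the next proof is a scaled Newton iteration for the sign function. This device is familiar in numerical linear algebra \cite{BX08}, and circuits approximating the sign are also used in \cite{Mei26}.

\begin{lemma}\label{circuit}
Given an instance of PosSLP with value $V$ and an integer $T\ge2$, one can construct in polynomial time rational CP-operators $\cA,\cB$ such that $\hat\rho(\cA,\cB)\le1$ if $V>0$, and $\hat\rho(\cA,\cB)>T$ otherwise.
\end{lemma}
\begin{proof}
Put $r_i=2^{2^i}$. For some $N$ linear in the length of the instance, the odd integer $x_N=2V-1$ satisfies $1\le|x_N|\le r_N$. Define
\[
x_{i-1}=\frac{x_i+x_i^{-1}}{2r_{i-1}},\qquad i=N,\dots,1.
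\]
By induction, $r_i^{-1}\le|x_i|\le r_i$, and all $x_i$ have the same sign. So $x_0\in[1/2,2]$ if $V>0$, and $x_0\in[-2,-1/2]$ otherwise.

We simulate this computation with the operations $u/2$, $(u\pm v)/2$ and $uv$, which preserve the interval $[-1,1]$. Store each number as a numerator and a denominator. Products and inverses are immediate. For $u/v\pm u'/v'$ store $(uv'\pm u'v)/2$ and $vv'/2$. This yields $x_0=y/y'$. Finally compute $((y-y')/2)^b$ and $((y+y')/2)^b$, where $b=\lceil\log_2T\rceil$. Let $c_0=1,c_1,\dots,c_{n-1}\in[-1,1]$ be all the values of the resulting program, in order. Let $c_p$ and $c_q$ be the two final powers. If $V>0$ then $c_p^2\le c_q^2$. Otherwise $c_p\ne0$ and $c_p^2\ge9^bc_q^2$.

Let $\cA(X)$ and $\cB(X)$ be block diagonal, with the following pairs of blocks.
\begin{itemize}
\item For a linear operation, written as a linear relation $l\trans c=0$, the blocks are $l\trans Xl$ and $0$.
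\item For a product $c_g=c_ic_h$, the blocks are
$\begin{bmatrix}X_{hh}&X_{hg}\\X_{gh}&X_{gg}\end{bmatrix}$ and
$\begin{bmatrix}X_{00}&X_{0i}\\X_{i0}&X_{ii}\end{bmatrix}$.
\item The last blocks are $X_{pp}$ and $X_{qq}$.
\end{itemize}
Both operators are completely positive. For $X=cc\trans$, the first block of a product is $c_h^2$ times the second. Hence $\cA(X)\preceq\cB(X)$ if $V>0$.

Now assume that $\cA(X)\preceq t\cB(X)$ for a finite $t$, where $X\ne0$ is the Gram matrix of vectors $z_0,\dots,z_{n-1}$. We show by induction that $z_g=c_gz_0$. For a linear operation this follows from $l\trans Xl=0$. For a product, test the blocks on the vector $(c_i,-1)\trans$ to get
\[
\|c_iz_h-z_g\|^2\le t\|c_iz_0-z_i\|^2=0.
\]
So $X$ is a positive multiple of $cc\trans$, and $c_p^2\le tc_q^2$. If $V\le0$ this forces $t\ge9^b>T$.
\end{proof}

\begin{theorem}\label{hard}
Given an instance of PosSLP with value $V$ and an integer $T\ge2$ in binary, one can construct in polynomial time a highly definite pair of rational quantum channels $\cA'',\cB''$ such that
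\[
\rho(\cA'',\cB'')\le1+1/T\ \text{ if }V>0,\qquad\rho(\cA'',\cB'')>T\ \text{ if }V\le0.
\]
Consequently, unless PosSLP is in P, no polynomial time algorithm approximates $\rho$ within a constant factor on these pairs.
\end{theorem}
\begin{proof}
Apply Theorem \ref{reduction} to the pair of Lemma \ref{circuit}. Then $\rho(\cA',\cB')\le1$ if $V>0$, and $\rho(\cA',\cB')>T$ otherwise. Choose a rational $\kappa>0$ of polynomial size such that $\kappa\tr\cA'(X)$ and $\kappa\tr\cB'(X)$ are at most $1/(T+1)$ on density matrices. Let $\cA'',\cB''$ be the channels obtained from $\kappa\cA',\kappa\cB'$ by part \emph{(3)} of Lemma \ref{definite}. They form a highly definite pair, by part \emph{(1)} of Theorem \ref{reduction}. On density matrices their last diagonal entries lie in $[T/(T+1),1]$. Hence
\[
\rho(\cA',\cB')\le\rho(\cA'',\cB'')\le\max(\rho(\cA',\cB'),1+1/T).\qedhere
\]
\end{proof}

We have not optimized the exponent $1/16$. We do not know whether the results of this section persist when $k$ is a constant fraction of $\min(m,n)$.

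\section{Ranks at minimal weak optimal solutions}\label{sec:rank}
A nonzero $Y\succeq0$ is \emph{weak optimal} if $r(\cA,\cB,Y)=\hat\rho(\cA,\cB)$. It is \emph{minimal} if no weak optimal matrix has a strictly smaller range. We call $(\hat\rho(\cA,\cB)\cB-\cA)(Y)$ its \emph{slack}. Part \emph{(1)} of the next theorem is a dimension count of the kind used by Pataki \cite{Pat98}.

\begin{theorem}\label{ranks}
Let $m$ and $\ell$ be positive integers.
\begin{enumerate}
\item Let $\cA,\cB\in CP(n,m)$ satisfy $0<\hat\rho(\cA,\cB)<\infty$, and let $Y'$ be minimal weak optimal of rank $\ell$. Then some weak optimal $Y$ with $\range Y=\range Y'$ has a slack of rank $q$, where $\ell^2+q^2\le m^2$.
\item Let $q\ge0$ be an integer with $\ell^2+q^2\le m^2$. Then there are $\cA,\cB\in CP(\ell,m)$, both $\delta$-positive with $\delta>0$, that have a unique weak optimal density matrix. This matrix has rank $\ell$, and its slack has rank $q$.
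\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(1)} Restrict $\cL=\hat\rho(\cA,\cB)\cB-\cA$ to the Hermitian matrices supported on $\range Y'$, and identify these with $\rH_\ell$. Let $Y$ be an extreme point of $\{X\in\rH_{+,1,\ell},\ \cL(X)\succeq0\}$. Then $Y$ is weak optimal, and $Y\succ0$ by the minimality of $Y'$. Let $q=\rank\cL(Y)$, and let $R\subseteq\rH_m$ be the space of matrices supported on $\range\cL(Y)$. So $\dim R=q^2$.

The induced map $\rH_\ell\to\rH_m/R$ has kernel $\R Y$. Otherwise the kernel would contain a traceless $X\ne0$, and $Y\pm\varepsilon X$ would be feasible for small $\varepsilon$. The induced map is not onto. Otherwise $\cL(X)\in I_m+R$ for some $X$. Then $\cL(Y+\varepsilon X)\succ0$ for small $\varepsilon>0$, which gives $r(\cA,\cB,Y+\varepsilon X)<\hat\rho(\cA,\cB)$. Therefore $\ell^2-1\le m^2-q^2-1$.

\noindent
\emph{(2)} Let $Z=0\oplus I_{m-q}\ne0$ and $R=\rH_q\oplus0$. The space $(R+\R Z)^\perp\subset\rH_m$ has dimension $m^2-q^2-1\ge\ell^2-1$. Choose a linear $\cL:\rH_\ell\to\rH_m$ that maps the traceless matrices injectively into this space, and maps $I_\ell$ to $I_q\oplus0$. Put $\cA=\kappa\cI$ and $\cB=\kappa\cI+\cL$. For large $\kappa$ both Choi matrices are positive definite.

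Suppose that $(t\cB-\cA)(X)\succeq0$ for a density matrix $X$. Since $\tr Z\cL(X)=0$, pairing with $Z$ gives $t\ge1$. If $t=1$, then $\cL(X)\succeq0$ is orthogonal to $Z$, so $\cL(X)\in R$. This forces $X=I_\ell/\ell$. That matrix is feasible for $t=1$, and its slack has rank $q$.
\end{proof}

Take $m=3$ and $\ell=q=2$ in part \emph{(2)}. The slack has one zero eigenvalue, whereas part (5) of \cite[Theorem 9.1]{Fri} asserts at least two. The proof there passes from the vanishing of a compression to the kernel of the slack to an inclusion of ranges. That step also needs the off-diagonal block to vanish.

\end{document}
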